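# High-order majorants and the boosted inexact forward-backward method: Short proofs and a necessary correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short, self-contained proofs for the main results of Kabgani and Ahookhosh (arXiv:2510.22231). Their equivalence between high-order majorants and paraconcavity is proved exactly as stated, through a single midpoint inequality. Their global and linear convergence theorems for Boosted HiFBA are false as printed: we construct a run that meets all the hypotheses and clusters on a circle. We prove both theorems when the Kurdyka–Łojasiewicz (KL) inequality is taken with Clarke subgradients, or when the envelope is differentiable at the late iterates. The argument applies whenever the subgradient estimate used in the original proof is true. It needs neither a quasi-additive desingularizing function nor a two-sided KL inequality.

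**Keywords** Nonconvex optimization · High-order majorant · Paraconcavity · Forward-backward envelope · Kurdyka–Łojasiewicz inequality

## 1 Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x),\tag{1.1}$$

in which $g$ is proper and lower semicontinuous (lsc), and $f$ is differentiable and satisfies, for some $p>1$ and $L_p>0$,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{L_p}{p}\|y-x\|^p,\qquad\forall x,y\in\mathbb R^n.\tag{1.2}$$

Kabgani and Ahookhosh [8] present two main results in this setting. The first identifies the functions that admit such a *high-order majorant* with the paraconcave ones. The second asserts global and linear convergence, under the KL property, of an inexact line-search method called *Boosted HiFBA*.

In [8], the characterization is deduced from several results of Jourani [7] on paraconvex functions. Rahimi et al. [13, Propositions 3.2 and 3.4] prove the equivalences that involve no subgradients directly, using two dyadic inductions.

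The convergence analysis in [8] follows Li, Milzarek, and Qiu [9]. The tail sum of the errors is added to a Lyapunov function, and the two summands are later separated by quasi-additivity and a two-sided KL inequality. Quasi-additivity is still assumed in recent work; see, e.g., [2, 6]. A second technique carries the errors in an extra variable and applies the KL property to a lifted function [14, 16]. The recent version in [16] treats weakly convex potentials with quadratic decrease, which does not cover the envelope studied here.

### 1.1 Contribution

**(i) A direct proof of the characterization.** Theorem 2 is [8, Theorem 10] at full strength. The proof uses no subdifferential calculus and no nonsmooth mean value theorem. Its deepest tool is that a Lipschitz function of one variable is the integral of its derivative. The halving of increments in it is classical [4, 13], and the quadratic regularization is in the spirit of Poliquin [11].

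**(ii) Short proofs of global and linear convergence.** We keep the tail sum of errors from [8, 9, 14], but apply the desingularizing function to the *average* of the value gap and that tail. An average is at most the larger of its two terms, so there is nothing to separate. Steps below an explicit threshold are summable by hypothesis, and the others obey the classical telescoping estimate [1, 15]. (Case distinctions among indices also occur in the analysis of nonmonotone line searches [12].) This removes quasi-additivity, the two-sided KL inequality, Young's inequality, and the preliminary theorem on subsequential convergence. No lifting is needed, and the linear rate follows from a one-step contraction.

**(iii) A correction.** The convergence theorems in [8, Subsection 5.3] cannot be proved word for word, because Example 10 refutes both. Theorems 7 and 8 therefore contain one amendment, Assumption 5(c). All their other hypotheses are those of [8] or weaker, and Remark 9 shows that the proofs cover every run for which the original argument is valid.

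### 1.2 Organization

Section 2 fixes notation, and Section 3 proves the characterization. Section 4 derives what we need about the envelope. Section 5 contains the convergence proofs and the counterexample, and Section 6 concludes.

## 2 Preliminaries and notation

Let $\psi$ be continuous near $x$. We write $\zeta\in\widehat\partial\psi(x)$ if $\psi(y)\ge\psi(x)+\langle\zeta,y-x\rangle-o(\|y-x\|)$ as $y\to x$. The *limiting subdifferential* $\partial\psi(x)$ consists of the limits of sequences $\zeta^j\in\widehat\partial\psi(x^j)$ with $x^j\to x$. For locally Lipschitz $\psi$, the *Clarke subdifferential* [5] is

$$\partial_C\psi(x):=\Big\{\zeta\ \Big|\ \langle\zeta,d\rangle\le\limsup_{z\to x,\ t\downarrow0}\frac{\psi(z+td)-\psi(z)}{t}\ \ \forall d\in\mathbb R^n\Big\}.$$

A *desingularizing function* is a continuous concave function $\phi:[0,\eta)\to[0,\infty)$ with $\phi(0)=0$ that is $\mathcal C^1$ on $(0,\eta)$ with $\phi'>0$. In particular, $1/\phi'$ is nondecreasing.

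**Definition 1 (KL property).** Let $\partial_\star$ be $\partial$ or $\partial_C$. The function $\psi$ has the *KL property at $\bar x$ for $\partial_\star$*, with desingularizing function $\phi$, if

$$\phi'\big(\psi(x)-\psi(\bar x)\big)\operatorname{dist}\big(0,\partial_\star\psi(x)\big)\ge1$$

for all $x$ near $\bar x$ with $0<\psi(x)-\psi(\bar x)<\eta$. The *exponent* is $\theta$ if $\phi(t)=ct^{1-\theta}$ for some $c>0$.

The *two-sided* version used in [8] has $\partial_\star=\partial$ and replaces $\psi(x)-\psi(\bar x)$ by its absolute value. There, $\phi$ must also be *quasi-additive*, i.e., $1/\phi'(s+t)\le c_\phi\,(1/\phi'(s)+1/\phi'(t))$ for some constant $c_\phi$.

## 3 High-order majorants and paraconcavity

We first prove the characterization. Assertion (a) defines a high-order majorant, and Assertion (c) defines paraconcavity.

**Theorem 2 (Majorants and paraconcavity).** *Let $\psi:\mathbb R^n\to\mathbb R$ be continuous and $p>1$. The following are equivalent, where each inequality is required, with some positive constant, for all $x,y\in\mathbb R^n$ and $\lambda\in[0,1]$:*

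**(a)** $\psi(y)\le\psi(x)+\langle\zeta,y-x\rangle+\frac{L_p}{p}\|y-x\|^p$ *for all* $\zeta\in\partial\psi(x)$;

**(b)** $\langle\zeta_y-\zeta_x,y-x\rangle\le c_1\|y-x\|^p$ *for all* $\zeta_x\in\partial\psi(x)$ *and* $\zeta_y\in\partial\psi(y)$;

**(c)** $\lambda\psi(x)+(1-\lambda)\psi(y)\le\psi(\lambda x+(1-\lambda)y)+c_2\|x-y\|^p$;

**(d)** *the inequality in* (c), *with $c_3\lambda(1-\lambda)$ in place of $c_2$;*

**(e)** *the inequality in* (c), *with $c_4\min\{\lambda,1-\lambda\}$ in place of $c_2$.*

*Proof.* Consider the further assertion that, for some $c>0$,

$$\psi(x+h)-2\psi(x)+\psi(x-h)\le c\|h\|^p,\qquad\forall x,h\in\mathbb R^n.\tag{m}$$

Adding two copies of (a) gives (b). The implications (d)⇒(e)⇒(c) are immediate, and (c) with $\lambda=\frac12$ gives (m). It remains to prove (b)⇒(m)⇒(a)⇒(d).

**(b)⇒(m).** Take a closed ball $B$ whose interior contains the segment $[x-h,x+h]$. For $N>0$ and $t\in[-1,1]$, let $u_t$ attain

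$$m_N(t):=\min_{u\in B}\Big\{\psi(u)+\frac N2\|x+th-u\|^2\Big\},$$

and put $e_t:=x+th-u_t$. Then

$$\psi(u_t)+\frac N2\|e_t\|^2=m_N(t)\le\psi(x+th).$$

As $N\to\infty$, the boundedness of $\psi$ on $B$ gives $e_t\to0$. Uniform continuity on $B$ then gives $N\|e_t\|^2\to0$ and $m_N(t)\to\psi(x+th)$. All three limits are uniform in $t$. For large $N$, every $u_t$ is therefore an interior minimizer, so $Ne_t\in\widehat\partial\psi(u_t)$.

The function $m_N$ is Lipschitz, being a minimum of equi-Lipschitz functions. It is touched from above at $t$ by $s\mapsto\psi(u_t)+\frac N2\|x+sh-u_t\|^2$. Hence $m_N'(t)=\langle Ne_t,h\rangle$ wherever the derivative exists. With $e:=e_t-e_{t-1}$, we have $u_t-u_{t-1}=h-e$. For almost every $t\in(0,1)$, Assertion (b) thus yields

$$m_N'(t)-m_N'(t-1)=\langle Ne,h-e\rangle+N\|e\|^2\le c_1\|h-e\|^p+N\|e\|^2=c_1\|h\|^p+o(1),$$

uniformly in $t$. Integrating over $(0,1)$ and letting $N\to\infty$ gives (m) with $c=c_1$.

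**(m)⇒(a).** Let $\zeta\in\widehat\partial\psi(x)$, $h:=y-x$, and $q(t):=(\psi(x+th)-\psi(x))/t$ for $t\ne0$. For $t>0$, apply (m) with increment $th$ at $x$ and at $x+th$:

$$q(t)-q(-t)\le c\,t^{p-1}\|h\|^p,\qquad q(2t)-q(t)\le\frac c2\,t^{p-1}\|h\|^p.$$

By the definition of $\widehat\partial\psi(x)$, we have $q(-t)\le\langle\zeta,h\rangle+o(1)$ as $t\downarrow0$. The first inequality then gives $\limsup_{t\downarrow0}q(t)\le\langle\zeta,h\rangle$. Summing the second over $t=\frac12,\frac14,\dots$ gives

$$\psi(y)-\psi(x)=q(1)\le\langle\zeta,h\rangle+\frac{c}{2^p-2}\|h\|^p.$$

Taking limits extends this to all $\zeta\in\partial\psi(x)$.

**(a)⇒(d).** If $\partial\psi(z)\ne\emptyset$, a convex combination of two copies of (a) at $z$ cancels the linear terms. Since $\lambda(1-\lambda)^p+(1-\lambda)\lambda^p\le2\lambda(1-\lambda)$, we obtain, for every $h$,

$$\lambda\psi\big(z+(1-\lambda)h\big)+(1-\lambda)\psi(z-\lambda h)\le\psi(z)+\frac{2L_p}{p}\lambda(1-\lambda)\|h\|^p.$$

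Such points $z$ are dense: the points $u_0$ above, whose construction did not use (b), have subgradients and tend to the arbitrary point $x$. By continuity, the inequality holds for all $z$. Taking $h=x-y$ and $z=\lambda x+(1-\lambda)y$ gives (d). ∎

## 4 High-order forward-backward envelope

We return to problem (1.1). The following conditions, all of which are in force in [8, Section 5], are assumed from now on.

**Assumption 3 (Standing assumptions).** The function $f$ is differentiable and satisfies (1.2). The function $g$ is proper, lsc, and bounded below. Moreover, $\inf\varphi>-\infty$ and $\gamma\in(0,L_p^{-1})$.

Define the model, the envelope, and the splitting mapping by

$$M(x,y):=f(x)+\langle\nabla f(x),y-x\rangle+g(y)+\frac1{p\gamma}\|y-x\|^p,$$

$$F(x):=\min_yM(x,y),\qquad T(x):=\operatorname*{arg\,min}_yM(x,y).$$

In [8], the last two are denoted by $\varphi_\gamma^p$ and $T^p_{\gamma\varphi}$. Since $M(x,\cdot)$ is proper, lsc, and coercive, $T(x)$ is nonempty and compact. By (1.2), $M(x,y)\ge\varphi(y)$, so $F\ge\inf\varphi$. A point $x$ with $x\in T(x)$ is a *proximal fixed point*.

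Where $f$ is $\mathcal C^2$ and $g(y)$ is finite, the gradient of $M(\cdot,y)$ is the jointly continuous function

$$\xi(x,y):=\nabla^2f(x)(y-x)+\frac1\gamma\|x-y\|^{p-2}(x-y),\qquad\xi(x,x):=0.$$

The next lemma is the standard Danskin argument for minimum functions; cf. [5, 15].

**Lemma 4 (First-order properties of the envelope).** *Let $f$ be $\mathcal C^2$ on an open set $U$, and let $x\in U$ and $y\in T(x)$. Then:*

**(a)** *$F$ is locally Lipschitz on $U$;*

**(b)** *$\xi(x,y)\in\partial_CF(x)$, and $\xi(x,y)=\nabla F(x)\in\partial F(x)$ if $F$ is differentiable at $x$;*

**(c)** *$F$ is differentiable at $x$ if $T(x)=\{y\}$.*

*Proof.* Let $B\subset U$ be a closed ball centered at $x$. On $B$, the function $M(\cdot,y)$ is bounded, whereas $M(\cdot,z)\to\infty$ uniformly as $\|z\|\to\infty$. Hence $T(B)$ is bounded. On $B$, the envelope is the minimum of the functions $M(\cdot,z)$ with $z\in T(B)$, and their gradients are uniformly bounded. This proves (a).

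The function $M(\cdot,y)-F$ is nonnegative and vanishes at $x$. This gives the second claim in (b). It also gives $F(x)-F(x-td)\ge t\langle\xi(x,y),d\rangle+o(t)$, which proves the first.

For (c), let $x'\to x$ and $y'\in T(x')$. By lower semicontinuity and (a), every cluster point of the bounded family $y'$ lies in $T(x)$, so $y'\to y$. By the mean value theorem, both outer terms in

$$M(x',y')-M(x,y')\le F(x')-F(x)\le M(x',y)-M(x,y)$$

equal $\langle\xi(x,y),x'-x\rangle+o(\|x'-x\|)$. ∎

## 5 Boosted high-order forward-backward method

### 5.1 Boosted HiFBA

Fix $\sigma\in\big(0,\frac{1-\gamma L_p}{p\gamma}\big)$ and a positive, nonincreasing, summable sequence $\{\varepsilon_k\}$. At iteration $k$, Boosted HiFBA [8, Algorithm 1] computes an approximate minimizer $\bar x^k$ of $M(x^k,\cdot)$ and chooses a direction $d^k$. It then backtracks from $\alpha=1$ along a path such as $\bar x^k+\alpha d^k$ until (5.3) below holds. With $r_k:=\|x^k-\bar x^k\|$, we use only these properties of the method:

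$$M(x^k,\bar x^k)\le F(x^k)+\varepsilon_k,\tag{5.1}$$

$$\|x^{k+1}-x^k\|\le r_k+\|d^k\|,\tag{5.2}$$

$$M(x^{k+1},\bar x^{k+1})\le M(x^k,\bar x^k)-\sigma r_k^p+\varepsilon_k+\varepsilon_{k+1}.\tag{5.3}$$

Let $\bar y^k$ be a point of $T(x^k)$ nearest to $\bar x^k$, and let $\Omega$ be the set of cluster points of $\{x^k\}$.

### 5.2 Global and linear convergence

Both convergence theorems rest on the following conditions.

**Assumption 5 (Assumptions for convergence).** Let $p\in(1,2]$.

**(a)** The sequence $\{x^k\}$ is bounded, $f$ is $\mathcal C^2$ on an open set containing $\Omega$, and $\|d^k\|\le Dr_k$ for some $D\ge0$.

**(b)** There are numbers $\delta_k>0$ such that $\|\bar x^k-\bar y^k\|\le\delta_k$ for large $k$ and

$$w_k:=\frac{2(1-\gamma L_p)}{p\gamma}\sum_{j\ge k}\delta_j^p+3\sum_{j\ge k}\varepsilon_j<\infty.$$

**(c)** The envelope $F$ has the KL property for $\partial_\star$, with desingularizing function $\phi$, at every point of $\Omega$. Here, either $\partial_\star=\partial_C$, or $\partial_\star=\partial$ and $F$ is differentiable at $x^k$ for all large $k$.

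Put $\rho_k:=\max\{r_k,\delta_k\}>0$. We first reduce the method to two scalar inequalities.

**Lemma 6 (Decrease and slope).** *Under Assumption 5, $F(x^k)$ converges to some $\widehat\varphi\in\mathbb R$. Set*

$$a_k:=F(x^k)-\widehat\varphi,\qquad E_k:=\frac{a_k+w_k}{2}.$$

*Then $E_k$ decreases strictly to $0$, and there is $C\ge1$ such that*

$$E_k-E_{k+1}\ge\frac\sigma2\rho_k^p\qquad\text{for all }k,\tag{5.4}$$

$$\frac1{\phi'(a_k)}\le C\rho_k^{p-1}\qquad\text{for all large }k\text{ with }a_k>0.\tag{5.5}$$

*Proof.* By (5.1) and (5.3), $F(x^k)-F(x^{k+1})\ge\sigma r_k^p-3\varepsilon_k$. By the choice of $\sigma$, $w_k-w_{k+1}\ge\sigma\delta_k^p+3\varepsilon_k$. Thus $F(x^k)+w_k$ decreases by at least $\sigma\rho_k^p$ at step $k$. It is bounded below, and $w_k\to0$. This gives the limit $\widehat\varphi$, inequality (5.4), $E_k\downarrow0$, and $\rho_k\to0$.

By continuity, $F=\widehat\varphi$ on the compact set $\Omega$. Every neighborhood of $\Omega$ contains all but finitely many $x^k$. For large $k$, the KL inequality therefore applies at $x^k$ whenever $a_k>0$, and $\nabla^2f(x^k)$ stays bounded. Lemma 4(b) gives

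$$\frac1{\phi'(a_k)}\le\operatorname{dist}\big(0,\partial_\star F(x^k)\big)\le\|\xi(x^k,\bar y^k)\|\le C\rho_k^{p-1},\tag{5.6}$$

where the last step uses $\|x^k-\bar y^k\|\le2\rho_k\to0$ and $p\le2$. ∎

We now prove the main convergence result.

**Theorem 7 (Global convergence).** *Let Assumption 5 hold, and suppose that the numbers $b_k:=\phi'(w_k)^{-1/(p-1)}$, defined for large $k$, are summable. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$, $\{\bar x^k\}$, and $\{\bar y^k\}$ converge to the same proximal fixed point.*

*Proof.* Let $k$ be large and suppose $\rho_k>b_k$, that is, $1/\phi'(w_k)<\rho_k^{p-1}$. Since $0<E_k\le\max\{a_k,w_k\}$, this and (5.5) give

$$\frac1{\phi'(E_k)}\le\frac1{\phi'(\max\{a_k,w_k\})}\le C\rho_k^{p-1}.$$

By concavity and (5.4),

$$\phi(E_k)-\phi(E_{k+1})\ge\phi'(E_k)(E_k-E_{k+1})\ge\frac{\sigma}{2C}\rho_k.$$

Hence, for every large $k$, whether or not $\rho_k>b_k$,

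$$\rho_k\le b_k+\frac{2C}{\sigma}\big(\phi(E_k)-\phi(E_{k+1})\big).$$

Summing gives $\sum_k\rho_k<\infty$.

By (5.2), $\|x^{k+1}-x^k\|\le(1+D)\rho_k$, so $\{x^k\}$ has finite length and a limit $\widehat x$. The points $\bar x^k$ and $\bar y^k$ eventually lie within $2\rho_k$ of $x^k$, so they have the same limit. Lower semicontinuity, (5.1), and Lemma 4(a) give $M(\widehat x,\widehat x)\le\liminf_kM(x^k,\bar x^k)\le F(\widehat x)$, i.e., $\widehat x\in T(\widehat x)$. ∎

For the linear rate, we need only the last of the three error bounds imposed in the linear convergence assumption of [8].

**Theorem 8 (Linear convergence).** *Let Assumption 5 hold with exponent $\frac{p-1}{p}$, i.e., with $\phi(t)=ct^{1/p}$. Suppose that, for some positive summable sequence $\{\beta_j\}$,*

$$\max\{\varepsilon_j^{1/p},\delta_j\}\le\beta_jr_k\qquad\text{whenever }j\ge k.$$

*Then $\{x^k\}$, $\{\bar x^k\}$, and $\{\bar y^k\}$ converge R-linearly to the same proximal fixed point.*

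*Proof.* The error bound gives $w_k=O(\rho_k^p)$, and (5.5) gives $a_k\le(cC/p)^{p/(p-1)}\rho_k^p$ for large $k$. Thus $E_k\le A\rho_k^p$ for some $A\ge\sigma$ and all large $k$. By (5.4),

$$E_{k+1}\le\Big(1-\frac{\sigma}{2A}\Big)E_k,\qquad\rho_k^p\le\frac2\sigma E_k.$$

So $\rho_k$ decays geometrically. The last paragraph of the previous proof applies, and for large $k$ it places all three points within $(3+D)\sum_{j\ge k}\rho_j$ of $\widehat x$. ∎

**Remark 9 (Scope of the amendment).**

**(a)** The alternative in Assumption 5(c) is used only for the middle inequality in (5.6). The proofs in [8] use this same inequality with $\partial_\star=\partial$. Consequently, our proofs give both theorems of [8] for every run on which that step is correct.

**(b)** By Lemma 4(c), differentiability is automatic when $T(x^k)$ is a singleton. In particular, both theorems of [8] hold as printed for convex $g$, since $M(x,\cdot)$ is then strictly convex.

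**(c)** The Clarke alternative allows a multivalued $T$. The KL inequality for $\partial_C$ holds, for example, for locally Lipschitz semialgebraic functions [3].

**(d)** In Theorem 8, it suffices to assume the exponent at each point of $\Omega$, since compactness provides a common constant $c$.

### 5.3 Failure without the amendment

In [8], the middle inequality in (5.6) comes from the lemma "Subdifferential of HiFBE" in Appendix A. That lemma asserts $\partial F(x)\subseteq\{\xi(x,y)\}$ for *every* $y\in T(x)$. Its proof shows only that each limiting subgradient equals $\xi(x,y)$ for *some* $y\in T(x)$, and this $y$ may be far from $\bar y^k$.

The next example shows that the theorems themselves fail. It combines a smooth spiral, in the tradition of the "Mexican hat" [1], with a concave kink that keeps the limiting subgradients away from zero.

**Example 10 (A run that clusters on a circle).** Let $p=2$ and write $x=(u,t)\in\mathbb R^3\times\mathbb R$.

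*The problem.* Define

$$h_0(u):=u_3^3\Big(\frac13+u_2\cos\ln u_3-u_1\sin\ln u_3\Big)\quad\text{if }u_3>0,\qquad h_0(u):=0\quad\text{otherwise}.$$

Its derivatives of order at most two are $O(u_3)$ as $u_3\downarrow0$, locally uniformly, so $h_0\in\mathcal C^2$. Let $h$ be $h_0$ times a smooth compactly supported cutoff equal to $1$ on $\{\|u\|\le2\}$. Let $L_2\ge3$ be a Lipschitz constant of $\nabla h$, and put $\gamma:=1/(2L_2)\le\frac16$. Set

$$f(u,t):=h(u),\qquad g(u,t):=\begin{cases}-t^2/(2\gamma),&|t|\le1,\\+\infty,&|t|>1.\end{cases}$$

Assumption 3 holds, $\varphi$ attains its minimum, and $\sigma:=1<L_2/2=\frac{1-\gamma L_2}{2\gamma}$ is admissible. Direct minimization gives

$$F(u,t)=h(u)-\frac\gamma2\|\nabla h(u)\|^2+\frac{t^2-2|t|}{2\gamma},\qquad T(u,0)=\{u-\gamma\nabla h(u)\}\times[-1,1].$$

*The KL property.* The envelope is $\mathcal C^1$ where $t\ne0$, and $\widehat\partial F$ is empty where $t=0$. For $|t|<\frac12$, the set $\partial F(u,t)$ is therefore nonempty, and the last coordinate of each of its elements has modulus $(1-|t|)/\gamma\ge3$. Hence the two-sided KL inequality for $\partial$ holds at every point $(u,0)$, with $\eta=1$ and $\phi(s)=\sqrt s$. This $\phi$ is quasi-additive and has exponent $\frac12=\frac{p-1}{p}$.

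*The run.* For $k\ge0$, put $s_k:=1/(k+1)$, $v_k:=s_k^{1/3}$, and

$$u^k:=(\cos\ln v_k,\ \sin\ln v_k,\ v_k),\qquad x^k:=(u^k,0).$$

Choose the exact point $\bar x^k=\bar y^k:=(u^k-\gamma\nabla h(u^k),0)\in T(x^k)$. Substitution gives

$$h(u^k)=\frac{s_k}{3},\qquad\nabla h(u^k)=s_k(-\sin\ln v_k,\ \cos\ln v_k,\ 0),\qquad r_k=\gamma s_k.$$

Since $s_k-s_{k+1}\ge s_k^2/2$ and $\gamma\le\frac16$,

$$F(x^k)-F(x^{k+1})=(s_k-s_{k+1})\Big(\frac13-\frac\gamma2(s_k+s_{k+1})\Big)\ge\frac{s_k^2}{12}\ge\sigma r_k^2.$$

With $d^k:=x^{k+1}-\bar x^k$, the line search along $\bar x^k+\alpha d^k$ thus accepts $\alpha=1$. So $\{x^k\}$ is a bounded run of Boosted HiFBA. Moreover,

$$\|d^k\|\le\ln\frac{v_k}{v_{k+1}}+(v_k-v_{k+1})+r_k\le\frac{s_k}3+\frac{s_k}3+\frac{s_k}6\le\frac{r_k}{\gamma},$$

so we may take $D=1/\gamma$.

*The tolerances.* Let $\beta_k:=2^{-k-1}$ and $\delta_k=\varepsilon_k^{1/2}:=\beta_kr_k$. These sequences are positive and decreasing. We have $w_0<1$ and $w_k=O(4^{-k})$, so $b_k=2\sqrt{w_k}$ is summable. Also,

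$$\delta_k=\varepsilon_k^{1/2}\le\min\Big\{\beta_k,\ \tfrac12r_k,\ \min_{0\le i\le j\le k}\beta_jr_i\Big\},$$

which is the full error condition for linear convergence in [8], with $\omega=\frac12$.

All hypotheses of both convergence theorems of [8] are therefore met. However, $\ln v_k\to-\infty$ with increments tending to zero. Thus

$$\Omega=\{(\cos\tau,\sin\tau,0,0)\mid\tau\in\mathbb R\},$$

and $\{x^k\}$ does not converge.

## 6 Conclusion

We reduced the characterization of high-order majorants to one midpoint inequality, and the convergence analysis of Boosted HiFBA to the two scalar estimates (5.4) and (5.5). Averaging the value gap with the error tail makes quasi-additivity and the two-sided KL inequality unnecessary. The choice of subdifferential does matter: when the splitting mapping is multivalued, the KL property of the envelope for the limiting subdifferential [10] does not ensure convergence, whereas its Clarke version does.
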